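\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{An Elementary Proof of the Ceiling on\\ Local Diversity of Condorcet Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majority voting behaves well on a Condorcet domain, at the price of limited diversity of opinion. Karpov, Markstr\"om, Riis and Zhou showed that every Condorcet domain on sufficiently many alternatives has $k$ alternatives whose triples all satisfy one never condition, and which are therefore ranked in at most $2^{k-1}$ ways. Their proof rests on Ramsey's theorem for hypergraphs and on an enumeration due to Raynaud.

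We prove both statements directly from the definition of a Condorcet domain, using the pigeonhole principle and no quoted theorem. The proof also shows that $(2k^4)^{2k^5}$ alternatives suffice for $k\geq 3$, whereas the hypergraph Ramsey number used before is doubly exponential in $k$.
\end{abstract}

\section{Introduction}

A group which decides by majority vote must restrict its members' preferences if it wants to be sure of a transitive outcome. The theorem of \citet{arrow} shows that changing the decision rule does not remove such difficulties, while \citet{black} found a natural restriction, single-peakedness, which does. The sets of linear orders on which majority voting is always transitive are called Condorcet domains, and one would like to know how much disagreement they can accommodate.

\citet{kmrz} measured this locally, by the least number of rankings that a domain induces on a set of $k$ alternatives. For Black's domain the number is $2^{k-1}$. Their main theorem, Theorem 4 of that paper, says that no Condorcet domain does better once the number of alternatives is large in terms of $k$. The reason is that some $k$ alternatives must have the same never condition on all their triples, as was anticipated by \citet{zhouriis}. The proof combines three results. The characterisation of \citet{sen} gives a colouring of the triples by six never conditions, the theorem of \citet{ramsey} for triples gives a monochromatic set, and two theorems of \citet{raynaud} count the orders on that set. We know of no other proof.

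In this paper we prove the whole theorem without these results. The point is that the triples do not have to be searched one by one. For four of the six never conditions it is enough to control the \emph{consecutive} triples of an increasing sequence. The choice between the remaining two is made by looking at a single voter. One greedy pass through the alternatives then finds the required set.

The printed proof of \citet{kmrz} is only a few lines long, and a reader who takes its ingredients as given will not find ours shorter. The simplification is in what the proof depends on. The usual proof of Ramsey's theorem for triples nests one greedy selection inside another and gives a doubly exponential bound. We make one selection and obtain the bound $2^{O(k^5\log k)}$.

Several of our tools are borrowed. The description of never conditions by inclusions between sets of voters appears, for all finite Coxeter groups, in \citet[Lemma 2.10]{gaopeng}. Labelling by the lengths of longest paths goes back to \citet{es} and \citet{seidenberg}. We use it in the form given by \citet[Theorem 2.1]{fpss}, who likewise used monotone paths to improve a doubly exponential bound, in a problem on convex bodies. The selection is a variant of the textbook proof of Ramsey's theorem for graphs. The final count is the familiar one for Arrow's single-peaked domains, see \citet{slinko}, and its never-middle case also occurs in \citet{gmt}. What we add is Proposition~\ref{prop:path} and the use of one voter to steer the selection.

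Section~\ref{sec:background} fixes the notation, Section~\ref{sec:local} treats triples and paths, and Section~\ref{sec:ramsey} proves the theorem. Section~\ref{sec:note}, which the proof does not need, comments on the size of the bound, and Section~\ref{sec:conclusion} concludes.

\section{Background and Notation}
\label{sec:background}

A \emph{domain} $D$ is a non-empty set of linear orders on the set $[n]=\{1,\dots,n\}$ of alternatives. Orders are written as strings, from best to worst. We call $D$ a \emph{Condorcet domain} if any odd number of voters with preferences in $D$ have a transitive majority relation. We use only the following instance of this property:
\begin{equation}\label{eq:cycle}
\text{no three orders of $D$ rank three alternatives as $xyz$, $yzx$ and $zxy$.}
\end{equation}

A domain is \emph{unitary} if it contains $12\dots n$. Any chosen order of a domain can be turned into $12\dots n$ by renaming the alternatives, so from now on $D$ is a unitary Condorcet domain.

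For $A\subseteq[n]$, let $D(A)$ be the set of restrictions to $A$ of the orders in $D$. The domain is \emph{$(k,s)$-abundant} if $|D(A)|\geq s$ whenever $|A|=k$. This property does not depend on the names of the alternatives.

In the notation of \citet{fishburn}, a triple $a<b<c$ satisfies the \emph{never condition} $iNj$ if no order in $D$ puts the $i$th of $a,b,c$ in place $j$ within the triple. As $D$ is unitary, only the six conditions with $i\neq j$ can hold. A set of alternatives is \emph{uniform} if there is one never condition which all its triples satisfy.

\section{Local conditions on triples and paths}
\label{sec:local}

For $a<b$, let $S(a,b)$ be the set of orders in $D$ which rank $b$ above $a$. Given a triple $a<b<c$ we write $U=S(a,b)$, $V=S(b,c)$ and $W=S(a,c)$. Membership in these sets depends on the ranking of the triple as follows.
\begin{center}
\begin{tabular}{lcccccc}
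\toprule
Ranking & $abc$ & $bac$ & $acb$ & $bca$ & $cab$ & $cba$\\
\midrule
Lies in & none & $U$ & $V$ & $U,W$ & $V,W$ & $U,V,W$\\
\bottomrule
\end{tabular}
\end{center}
Thus $2N1$ means $U\subseteq V$, $2N3$ means $V\subseteq U$, $1N2$ means $W=U$, and $3N2$ means $W=V$. Two sets \emph{overlap} if they intersect and neither contains the other.

\begin{definition}
A triple has \emph{type 1} if $U\subseteq V$, and \emph{type 2} if $V\subseteq U$. It has \emph{type 3} if $U,V$ overlap and $W=U$, and \emph{type 4} if $U,V$ overlap and $W=V$.

A \emph{$t$-path} is a sequence $x_1<\dots<x_m$, with $m\geq2$, in which every consecutive triple $x_i,x_{i+1},x_{i+2}$ has type $t$.
\end{definition}

\begin{prop}\label{prop:triple}
Every triple $a<b<c$ has the following properties.
\begin{enumerate}
\item $W\subseteq U$ or $W\subseteq V$.
\item If $U$ and $V$ overlap, then $W=U$ or $W=V$.
\item Suppose that the triple has no type. Then it satisfies $3N1$ if some order in $D$ ranks $a$ last in it, and it satisfies $1N3$ if some order in $D$ ranks $c$ first in it.
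\end{enumerate}
\end{prop}
\begin{proof}
The ranking $abc$ occurs, so by \eqref{eq:cycle} one of $cab$ and $bca$ is missing. This is point 1.

If $U$ and $V$ overlap then $cba$ occurs, so one of $bac$ and $acb$ is missing. Hence $W$ contains $U$ or $V$. As neither of these contains the other, point 1 now gives point 2.

By point 2, a triple with no type has $U\cap V=\emptyset$, so $cba$ is missing. An order with $a$ last must then give $bca$, so $cab$ is missing and $c$ is never first. An order with $c$ first must give $cab$, so $bca$ is missing and $a$ is never last.
\end{proof}

A path is defined by its consecutive triples only, but these determine a condition on all the others.

\begin{prop}\label{prop:path}
For each $t\in\{1,2,3,4\}$, every $t$-path is uniform.
\end{prop}
\begin{proof}
Renaming each $x$ as $n+1-x$ and reading every order backwards gives a unitary Condorcet domain. It preserves uniformity and exchanges type 1 with 2 and type 3 with 4. So we need only consider $t=1$ and $t=3$. Let $x_1<\dots<x_m$ be the path and put $T_i=S(x_i,x_{i+1})$.

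For $t=1$ we have $T_1\subseteq T_2\subseteq\cdots$. Since orders are transitive, for $i<j<h$ we get
\[
S(x_i,x_j)\subseteq T_i\cup\dots\cup T_{j-1}\subseteq T_j\cap\dots\cap T_{h-1}\subseteq S(x_j,x_h).
\]
Hence every triple satisfies $2N1$.

For $t=3$ we show by induction on $j-i$ that $S(x_i,x_j)=T_i$, so that every triple satisfies $1N2$. This is given for $j-i\leq2$, so let $j-i\geq 3$. By induction, the triple $x_i,x_{i+1},x_j$ has $U=T_i$ and $V=T_{i+1}$. These overlap, so $S(x_i,x_j)$ equals $T_i$ or $T_{i+1}$. The triple $x_i,x_{i+2},x_j$ has $U=T_i$ and $V=T_{i+2}$, so $S(x_i,x_j)$ is contained in $T_i$ or in $T_{i+2}$. This rules out $T_{i+1}$, which overlaps both.
\end{proof}

\section{The Ramsey property and the ceiling on diversity}
\label{sec:ramsey}

We can now prove the theorem of \citet{kmrz}, with an explicit bound. For $k\leq2$ it is trivial.

\begin{theorem}\label{thm:main}
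Let $k\geq3$, $q=2k^4$ and $n\geq q^{qk}$, and let $D$ be a unitary Condorcet domain on $[n]$.
\begin{enumerate}
\item $D$ has a uniform set of $k$ alternatives.
\item Every non-empty uniform set $A$ has $|D(A)|\leq 2^{|A|-1}$. Hence no Condorcet domain on $n$ alternatives is $(k,s)$-abundant with $s>2^{k-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For point 1 we may assume, by Proposition~\ref{prop:path}, that every path has fewer than $k$ terms. Label each pair $a<b$ by the vector $\ell(a,b)$ whose $t$th entry, for $t=1,2,3,4$, is the largest number of terms in a $t$-path ending with $a,b$. There are fewer than $k^4$ labels. If $a<b<c$ has type $t$, then $c$ extends every $t$-path ending with $a,b$. Therefore
\begin{equation}\label{eq:label}
\text{a triple $a<b<c$ with $\ell(a,b)=\ell(b,c)$ has no type.}
\end{equation}

Start with $Y=[n]$ and repeat the following step. Let $a=\min Y$. Let $z$ be the largest member of $Y$ which some order $\sigma\in D$ ranks at least as high as $a$, and fix such a $\sigma$. Here $z=a$ is allowed. Give each $y\in Y\setminus\{a,z\}$ the colour
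\[
\begin{cases}
0 & \text{if $y>z$, in which case every order ranks $a$ above $y$,}\\
(-,\ell(a,y)) & \text{if $y<z$ and $\sigma$ ranks $y$ above $a$,}\\
(+,\ell(y,z)) & \text{if $y<z$ and $\sigma$ ranks $y$ below $a$, and hence below $z$.}
\end{cases}
\]
Replace $Y$ by a largest colour class. Select $z$ if the colour of this class has sign $+$, and select $a$ otherwise.

There are at most $q$ colours and $q>2$, so a set of size at least $q^r$, with $r\geq1$, is replaced by one of size at least $\lceil (q^r-2)/q\rceil=q^{r-1}$. We can thus make $qk$ steps, and some $k$ of them keep the same colour. Let $A$ consist of the $k$ alternatives selected in those steps. Each of them lies in the class kept at every earlier step, which gives the following.
\begin{itemize}
\item If the colour is $0$, all orders agree on $A$, and $A$ is uniform.
\item If it is $(-,\lambda)$, the members of $A$ were selected in increasing order. Every pair in $A$ has label $\lambda$, and each member is ranked below all larger members by some order. By \eqref{eq:label} and Proposition~\ref{prop:triple}(3), every triple in $A$ satisfies $3N1$.
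\item If it is $(+,\lambda)$, they were selected in decreasing order. Every pair in $A$ has label $\lambda$, and each member is ranked above all smaller members by some order. In the same way, every triple in $A$ satisfies $1N3$.
\end{itemize}

For point 2 we use induction on $|A|$, the case $|A|=1$ being clear. If the common condition is $iN1$, then at most two alternatives are ever first in $A$, since three would form a triple violating it. If it is $iN3$, at most two are ever last. Under $1N2$ the alternative $\min A$ is always first or last in $A$, and under $3N2$ the same is true of $\max A$. In each case $D(A)$ is covered by two classes, each of which has a fixed alternative $x$ at a fixed end. The set $A\setminus\{x\}$ is uniform, so each class has at most $2^{|A|-2}$ members. The claim on abundance follows by applying this to the set found in point 1.
\end{proof}

\section{A note on the thresholds}
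\label{sec:note}

Let $R_u(k)$ be the least integer, not smaller than $k$, such that every unitary Condorcet domain with at least that many alternatives has a uniform $k$-set. Define $R_s(k)$ in the same way for the bound on abundance. Theorem~\ref{thm:main} says that for $k\geq3$
\[
R_s(k)\leq R_u(k)\leq (2k^4)^{2k^5}.
\]
\citet{kmrz} remark that $R_u(k)$ equals the corresponding Ramsey number. For the least threshold this can only be read as an upper bound. By a result of Erd\H{o}s and Hajnal, see \citet{cfs}, the Ramsey number for monochromatic $k$-sets under colourings of triples with four or more colours is at least $2^{2^{ck}}$, for some $c>0$ and all large $k$. One exponential is needed, as we see by iterating the concatenation construction of \citet{kmrz}.

\begin{prop}
For $k\geq3$ we have $R_u(k)>2^{k-2}$.
\end{prop}
\begin{proof}
Let $D_0$ be the domain on one alternative. To form $D_{d+1}$, place copies of $D_d$ on the lower and upper halves of $[2^{d+1}]$, and take all orders $uv$ and $vu$ with $u$ from one copy and $v$ from the other. These domains are unitary and rank every pair in both ways. They are Condorcet domains, since for an odd number of voters the majority puts one half entirely above the other, and is transitive within each half by induction.

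A triple with exactly one member in the lower half satisfies only $1N2$, and a triple with exactly one member in the upper half satisfies only $3N2$. So a uniform set cannot have two members in each half. By induction, uniform sets in $D_d$ have size at most $d+1$. Now take $d=k-2$.
\end{proof}

\begin{problem}
Is there a constant $C$ such that $R_u(k)\leq C^k$ for all $k\geq 3$?
\end{problem}

\section{Conclusion}
\label{sec:conclusion}

For fixed $k$ and sufficiently many alternatives, no Condorcet domain has higher abundance on $k$-sets than Black's single-peaked domain. We have derived this, together with the existence of a uniform $k$-set, from the absence of Condorcet cycles and the pigeonhole principle. Four of the never conditions spread along paths, and single voters decide between the other two. This is why the threshold is exponential in a polynomial of $k$, while arbitrary six-colourings of triples require a double exponential.

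\end{document}
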